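# Approximation Schemes for Risk-Averse Portfolios of Markov Decision Processes with Continuous Probability Modulation

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the risk-averse control of $N$ heterogeneous MDPs that interact only through a fixed number of portfolio totals, such as servicing cost and default counts. Methods based on expectations can lose order $\sqrt N$, which is the size of the risk itself, and exact dynamic programming is exponential in $N$. We prove that $\mathrm{poly}(1/\epsilon)$ central reviews of a large portfolio recover all but $\epsilon\sqrt N$ of the value of unrestricted feedback. The number of reviews does not depend on $N$, the number of states, or the horizon, which may be as long as $\exp(N^{\Omega(1)})$. Moreover, a single list of such policies, computable in polynomial time, contains an $\epsilon\sqrt N$-optimal policy for every convex 1-Lipschitz objective. No smoothness, uniqueness, or non-degeneracy is assumed. The problem becomes NP-hard when either the accuracy or the number of totals is part of the input. As an application, we obtain an approximation scheme for loan servicing under tail-risk constraints.

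## 1 Introduction

A loan servicer can spend money to change the probabilities with which its loans move between levels of delinquency. Marecki, Petrik, and Subramanian [1] modeled this as a constrained MDP with continuously modulated transitions. They showed how to minimize the expected cost subject to limits on the expected number of defaults. A plan that meets a limit in expectation, however, may break it half of the time. The first extension proposed in [1] is therefore a risk-averse one, in which the servicer pays more to make violations less likely.

Risk aversion removes the property on which [1] rests, namely that the loans can be optimized separately. Bad news about some loans is now a reason to intervene in others, and an intervention changes the variance of the totals as well as their mean. An optimal policy may use the joint state of all $N$ loans in every period. Ignoring these interactions costs $O(\sqrt N)$, but the fluctuations that the servicer wants to manage have the same order. A useful guarantee must have an error that is small relative to $\sqrt N$.

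We obtain such a guarantee in polynomial time. Up to $\epsilon\sqrt N$, every adaptive policy is dominated, for all convex Lipschitz objectives at once, by a mixture of policies from one explicit list. Under each listed policy the loans are managed separately, except at a bounded number of reviews.

The closest results concern weakly coupled MDPs. Policies based on linear programs have a total gap of $O(\sqrt N)$ [2], and smaller gaps are known under non-degeneracy conditions [3, 4]. Yan, Wang, and Ying [5] treat degenerate problems by a Gaussian approximation, assuming identical arms, a fixed model and horizon, and a unique LP solution. These works impose a budget in every period, so their model and ours are not nested. Decentralized control is known to be nearly optimal for smooth aggregate costs [6, 7], whereas tail-risk penalties are not smooth. Violation probabilities have been bounded through Hoeffding's inequality [8], which is conservative at the scale $\sqrt N$. General schemes for chance-constrained MDPs [9] would run on the exponentially large joint state space. We know of no earlier scheme that reaches $\epsilon\sqrt N$ when the loan models and the horizon are part of the input.

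Several of our tools are borrowed. We use the flow formulation of [1], enumeration of small decision trees with rounded signatures [10, 11], and sampled lookahead trees [12]. Lemma 5.3 adapts the entropy argument for conditioned product measures [13]. The steering argument in Lemma 5.2 was suggested by Gaussian fixed-point walks [14].

Section 2 gives the model and the main theorem. Section 3 separates the fluctuations that can be corrected cheaply from those that cannot. Section 4 constructs the policies, and Section 5 shows that they compete with unrestricted feedback. Section 6 proves the hardness results, and Section 7 returns to loan servicing.

## 2 Framework

In this section, we define the portfolio model, state the main result, and record some properties of the risk-neutral value functions.

We write $|\cdot|$ for the Euclidean norm and $x^\pm=\max\{\pm x,0\}$. The symbol $\mathcal N(\Sigma)$ denotes a fresh centered Gaussian vector with covariance $\Sigma$.

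There are $N$ loans and $T$ periods. Loan $i$ has finite state sets $\mathcal S_{i,1},\dots,\mathcal S_{i,T+1}$ and a known initial state. The actions in a state $s\in\mathcal S_{i,\tau}$ form a polytope $\mathcal A(s)$ of pairs $(p,c)$. Such an action adds $c\in\mathbb R^m$ to the *outcome* $X_i$ of the loan and draws the next state from the distribution $p$ on $\mathcal S_{i,\tau+1}$. Transitions are independent given the actions. The portfolio outcome is $X=\sum_iX_i$.

Each $\mathcal A(s)$ is given as a projection of a polytope described by rational inequalities. An ordinary finite action set is represented by letting $p$ choose among intermediate states, one for each action.

**Assumption 1.** Along every trajectory of a loan, from every state, $\sum|c|\le1$.

A *policy* $\pi$ may be randomized and may use the history of all loans. Its outcome is $X^\pi$. It is *independent* if each loan uses only its own history and private randomness. A *mixture* draws one policy at the start.

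We split each period into $N$ decision steps, one per loan, followed by $N$ transition steps. No decision sees a transition of its own period, so this does not change what policies can do. From now on, time $t=0,\dots,H$ counts steps, where $H=2NT$, and $\mathcal F_t$ is the history.

**Definition 2.1.** A policy has $k$ *reviews* if a coordinator inspects the history and broadcasts a message at most $k$ times, and each loan acts only on these messages, its own history, and private randomness.

**Theorem 2.2.** *Fix $m\ge1$ and $\epsilon\in(0,1)$. There are a constant $N_0$ and a polynomial-time algorithm that, for any portfolio with $N\ge\max\{N_0,(\log T)^{200m}\}$, computes a list $\mathcal L$ of policies with the following properties.*

1. *Each policy in $\mathcal L$ runs in polynomial time and has $O_m(\epsilon^{-15})$ reviews.*
2. *For every policy $\pi$ there is a mixture $\pi'$ of policies in $\mathcal L$ such that*
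$$\mathbf E f(X^{\pi'})\le \mathbf E f(X^\pi)+\epsilon\sqrt N\tag{2.1}$$
*for all convex 1-Lipschitz functions $f:\mathbb R^m\to\mathbb R$.*
3. *If $\mathbf E|X^\pi-\mathbf EX^\pi|^2\le N/\epsilon$, then $\pi'$ can be chosen so that (2.1) holds for all 1-Lipschitz functions, convex or not.*

For a given convex $f$, some member of $\mathcal L$ is thus within $\epsilon\sqrt N$ of the adaptive optimum, and the members can be compared by simulation. Methods based on expectations do not have this property.

**Example 2.3.** Take three groups of $N/3$ loans, with outcomes (cost, loss) and objective $x_1+x_2^+$. First, each loan in group 1 incurs a loss of $\pm1$ by a fair coin. Next, each loan in group 2 can lower the loss by any $u_i\in[0,1/2]$ at cost $u_i/4$. Finally, group 3 tosses its coins. In units of $\sqrt{N/3}$, the limiting problem is to minimize $\mathbf E[u/4+(g_1-u+g_3)^+]$, where $g_1,g_3$ are independent standard normals. Its unique solution is $u=(g_1+\Phi^{-1}(3/4))^+$. An independent policy cannot react to $g_1$, and re-solving the expected-value problem gives $u=g_1^+$. Both lose $\Omega(\sqrt N)$.

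For $|\lambda|\le1$, let $V_{i,t}(\lambda)\in[-1,1]$ be the least value of $\mathbf E[\lambda\cdot X_i\mid\mathcal F_t]$ over all continuations. It is computed by backward induction for loan $i$ alone. Put $h_t=\sum_iV_{i,t}$, so that $h_H(\lambda)=\lambda\cdot X$. Write
$$h_t(\lambda)=h_0(\lambda)+A_t(\lambda)+M_t(\lambda),$$
where $A$ collects the changes at decision steps and $M$ those at transition steps. Let $K_t$ be the set of attainable values of $\mathbf E[X\mid\mathcal F_t]$.

**Lemma 2.4.**

*(i) The set $K_t$ is compact and convex, and $h_t(\lambda)=\min_{x\in K_t}\lambda\cdot x$. Each $x\in K_t$ is attained by an independent continuation with $\mathbf E[|X-x|^2\mid\mathcal F_t]\le N$. The function $h_t$ is $N$-Lipschitz and changes by at most 2 per step.*

*(ii) Under every policy, $A(\lambda)$ is nondecreasing and $M(\lambda)$ is a martingale. From any history, the expected future contribution of one loan is at most 2 for $A(\lambda)$, and at most 4 for the sum of the conditional variances of $M(\lambda)$.*

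*Proof.* A loan can imitate its part of any policy by privately simulating the other loans. Hence $K_t$ is the Minkowski sum of $N$ compact convex subsets of the unit ball. Part (i) follows, since a step changes only one $V_{i,t}$.

By the Bellman equation, $V_{i,t}$ cannot fall at a decision step and has increments of mean zero at transition steps. Its range has length 2, which gives the first bound in (ii). The process $(V_{i,t}+1)^2\in[0,4]$ cannot fall at a decision step, and at a transition step it gains the conditional variance in expectation. This gives the second bound. □

Throughout, $C$ denotes constants that depend only on $m$. The notation $O(\cdot)$ and $o(\cdot)$ refers to $N\to\infty$, may depend on $m$ and $\epsilon$, and is uniform over portfolios, policies, and objectives. We take $N$ large and set
$$\eta=\frac1{200m},\qquad r=N^{-2\eta},\qquad R=N^{7/8},\qquad \kappa=(4/r)^m=O(N^{0.01}).$$
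The assumption on the horizon gives $\log(NT)=O(N^\eta)$. Irrational quantities are computed to inverse-polynomial accuracy, which all the tolerances below absorb.

We also use the Burkholder–Rosenthal inequality [15]. If a martingale in $\mathbb R^m$ starts at zero, has increments of norm at most $b$, and has total conditional variance $S$, then its final value has fourth moment at most $C(\mathbf ES^2+b^4)$.

## 3 Portfolios with Marked Directions

In this section, we identify the noise that a coordinator needs to track. Each direction in $\mathbb R^m$ passes through at most two phases. In the first, the final outcome can still be moved in that direction almost for free. In the second, the policy is nearly greedy for a few linear objectives, and their value functions measure the noise.

A *marking* is a list $(t_1,\lambda_1),\dots,(t_m,\lambda_m)$ with $0\le t_1\le\dots\le t_m\le H$. Each $\lambda_l$ lies in the grid $\Lambda=\{\lambda\in(mN)^{-1}\mathbb Z^m:|\lambda|\le1\}$ and is at distance at least $r/2$ from $L_{l-1}=\mathrm{span}(\lambda_1,\dots,\lambda_{l-1})$.

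Let $e_l=\sum_{j\le l}\beta_{lj}\lambda_j$ be the Gram–Schmidt basis. Each step of the orthogonalization multiplies $1+\sum|\beta_{lj}|$ by at most $1+2/r$. Therefore $\sum_{l,j}|\beta_{lj}|\le\kappa$. Define
$$y_l=\sum_{j\le l}\beta_{lj}h_{t_l}(\lambda_j),\qquad D_{lj}=A_H(\lambda_j)-A_{t_l}(\lambda_j)\quad(j\le l),$$
$$W_t=\sum_le_l\sum_{j\le l}\beta_{lj}\big(M_t(\lambda_j)-M_{t\wedge t_l}(\lambda_j)\big).$$
Since $h_H(\lambda)=\lambda\cdot X$, every trajectory satisfies
$$X=\sum_le_l\Big(y_l+\sum_{j\le l}\beta_{lj}D_{lj}\Big)+W_H.\tag{3.1}$$

A marking is *adapted* if each $t_l$ is a stopping time at which $\lambda_l$ is known. In that case $W$ is a martingale with increments of norm at most $2\kappa$. Let $Q_t$ be the sum of the conditional covariance matrices of these increments up to time $t$. One step adds at most $\kappa^2$ to $\operatorname{tr}Q_t$.

The next definition lets us treat parts 2 and 3 of Theorem 2.2 together.

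**Definition 3.1.** A *benchmark* consists of a policy $\pi$ and 1-Lipschitz functions $f\le G$, with $G$ convex and nonnegative, such that
$$\mathbf E\,G(X^\pi)\le3\sqrt{N/\epsilon},\qquad \mathbf E\,f^-(X^\pi)^2\le4N/\epsilon,\tag{3.2}$$
and, for all $x,x'$ and $\theta\in[0,1]$,
$$f((1-\theta)x+\theta x')\le f(x)+\theta\big(G(x)+f^-(x)+G(x')\big).\tag{3.3}$$

**Lemma 3.2.** *Let $\pi$ and $f$ be as in part 2 or part 3 of Theorem 2.2. After subtracting a constant from $f$, and possibly replacing $\pi$ by a policy that is no worse for $f$, there is a $G$ for which $(\pi,f,G)$ is a benchmark.*

*Proof.* For part 3, normalize $f(\mathbf EX^\pi)=0$ and take $G(x)=|x-\mathbf EX^\pi|$.

For part 2, normalize $\min_{K_0}f=0$ and take $G=f^+$. Convexity gives (3.3). By Lemma 2.4(i), we may assume $\mathbf Ef(X^\pi)\le\sqrt N$. By the minimax theorem, some $|\lambda|\le1$ satisfies $h_0(\lambda)=f^*(\lambda)$, where $f^*$ is the convex conjugate. Hence
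$$f(X)\ge\lambda\cdot X-h_0(\lambda)\ge M_H(\lambda).$$
Since $\mathbf EM_H(\lambda)^2\le4N$, both bounds in (3.2) follow. □

**Theorem 3.3.** *Every benchmark has an adapted marking such that, under $\pi$:*

*(a) $\mathbf ED_{lj}\le3R$ for all $j\le l$.*

*(b) $\mathbf E\operatorname{tr}Q_H\le2mN$.*

*(c) If $t_l>0$, then for both signs*
$$\min_{x\in K_{t_l}}G(x\pm Re_l)\le\mathbf E[G(X)\mid\mathcal F_{t_l}]+rR.$$

*Proof.* Put $g_t=h_t-G^*$. The minimax theorem gives, for every $x'$,
$$\min_{x\in K_t}G(x+x')=\max_{|\lambda|\le1}\big(g_t(\lambda)+\lambda\cdot x'\big).\tag{3.4}$$

Start with $t_0=0$. Given the first $l-1$ marks, call a point $\lambda$ of the unit ball *far* if its distance from $L_{l-1}$ exceeds $r$. Let $t_l$ be the first $t\in[t_{l-1},H)$ at which some far $\lambda$ has $g_t(\lambda)\ge-2R$. Let $\lambda_l$ be the first point of $\Lambda$, in a fixed order, that lies within $1/N$ of such a $\lambda$. If there is no such time, set $t_l=H$ and let $\lambda_l$ be the coordinate vector farthest from $L_{l-1}$.

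The set of far vectors shrinks as $l$ grows. By induction, every far $\lambda$ therefore has $g_t(\lambda)<-2R$ for all $t<t_l$. If $t_l>0$, it follows that $g_{t_l}(\lambda)<-2R+2$.

Now apply (3.4) with $x'=\pm Re_l$. Far vectors give a negative value, so they do not attain the maximum. All other vectors have $|\lambda\cdot e_l|\le r$. The maximum is thus at most $rR+\min_{K_{t_l}}G$, and Jensen's inequality gives (c).

For (a), note that $D_{lj}\le D_{jj}$, and that $D_{jj}=0$ when $t_j=H$. Otherwise, let $\lambda$ be the vector that was rounded to $\lambda_j$. Then
$$\mathbf E[D_{jj}\mid\mathcal F_{t_j}]\le\mathbf E[\lambda\cdot X-G^*(\lambda)\mid\mathcal F_{t_j}]-g_{t_j}(\lambda)+2\le\mathbf E[G(X)\mid\mathcal F_{t_j}]+2R+2.$$
Taking expectations and using (3.2) proves (a).

For (b), fix $l$ and consider $Y_{i,t}=\sum_j\beta_{lj}V_{i,t}(\lambda_j)$ for $t\ge t_l$. We have $|Y_{i,t}|\le\kappa$ and $|Y_{i,H}|=|e_l\cdot X_i|\le1$. At a transition step, $Y_{i,t}^2$ gains the conditional variance in expectation. At a decision step, it loses at most $2\kappa$ times the absolute change in $Y_{i,t}$. Summing over steps and loans gives
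$$\mathbf E\,e_l^{\mathsf T}Q_He_l\le N+2\kappa\,\mathbf E\sum_j|\beta_{lj}|D_{lj}\le N+6m\kappa^2R\le2N.$$
Summing over $l$ proves (b). □

## 4 Portfolios with Few Reviews

In this section, we construct the list $\mathcal L$. Each policy is described by a bounded number of integers and is recovered from them by linear programming.

Fix a small constant $\gamma$, to be chosen from $m$ and $\epsilon$. Put $k=\lceil\gamma^{-5/4}\rceil+1$ and $n=\lceil\gamma^{-2}\rceil$.

A *schedule* is a complete $n$-ary tree of depth $k$ whose nodes carry times. The times are nondecreasing from $0$ at the root to $H$ at the leaves, and an edge stands for the steps between its ends. Marks are placed at points of the tree so that every root-to-leaf path carries a marking. From each mark with positive time, two *side branches*, labeled $+$ and $-$, run to time $H$. We call the original edges and leaves *main*.

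A *run* assigns a portfolio trajectory to each path from the root to a main or side leaf, consistently on shared steps. It determines:

- the outcome $X^\omega$ at each leaf $\omega$;
- the numbers $D^\omega_{lj}$ at each main leaf;
- the number $y_l$ at each mark;
- the increments $W^v$ and $Q^v$ along the main edge that ends at node $v$.

A *template* is a schedule with integer records $x^\omega,d^\omega_{lj},\bar y_l,z^v,\Sigma^v$ of these five quantities, and an integer score $\phi^\omega$ at each main leaf. All entries are at most $N^2$ in absolute value. We require that
$$d^\omega_{lj}\le N^{0.9},\qquad |z^v|\le N^{1/2+\eta},\qquad\Sigma^v\succeq0,\qquad\operatorname{tr}\Sigma^v\le N^{1+\eta}.$$
We also require that the records satisfy (3.1) to within $N^{0.1}$ on each main path. At marks of time 0, where $y_l$ is not random, we require $|\bar y_l-y_l|\le1$. There are $(NT)^{O(1)}$ templates.

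A *plan* gives each loan a randomized Markov decision rule for each of its decision steps in the schedule. It generates a random run in which the loans are independent and branches evolve independently after they split. The plan *fits* the template if, entry by entry,
$$|\mathbf EX^\omega-x^\omega|\le N^{1/2+\eta},\qquad|\mathbf ED_{lj}^\omega-d_{lj}^\omega|\le N^{0.46},\qquad|\mathbf EQ^v-\Sigma^v|\le N^{0.6}.\tag{4.1}$$

**Lemma 4.1.** *There is a polynomial-time algorithm that, given a template, returns a fitting plan or fails. It succeeds whenever some plan satisfies (4.1) with half the tolerances.*

*Proof.* Fix a decision step of the schedule and a state $s$ of the loan concerned. The contributions of the action to $X^\omega$ and $D^\omega_{lj}$ are affine in $(p,c)$.

The loan's next transition has $O(1)$ copies in the schedule. On each copy, the increment of $W$ is $\zeta(s')-\mathbf E_p\zeta$ for a known function $\zeta$ with $|\zeta|\le\kappa$. Its covariance is $\mathbf E_p\zeta\zeta^{\mathsf T}-(\mathbf E_p\zeta)(\mathbf E_p\zeta)^{\mathsf T}$.

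Cut $\mathcal A(s)$ into $(\kappa H)^{O(1)}$ polytopes on each of which all the vectors $\mathbf E_p\zeta$ vary by at most $1/H$. On each piece, freeze the second term of the covariance. The covariance becomes affine in $p$, and the total error in each $\mathbf EQ^v$ is $O(\kappa)$.

Following [1], introduce for each piece the variables $(\mu,\mu p,\mu c)$ in the cone over that piece. Here $\mu$ is the probability of visiting $s$ and using the piece. Flow conservation along every branch is linear in these variables, and so is (4.1). Solve this linear system with three quarters of the tolerances. The plan selects a piece with probability proportional to $\mu$ and plays its $(p,c)$. □

A template defines 1-Lipschitz functions on $\mathbb R^m$ by
$$J_\omega(\xi)=\phi^\omega+|\xi|,\qquad J_v(\xi)=\min_{w\text{ child of }v}\mathbf E\,J_w\big(\xi-z^w+\mathcal N(\Sigma^w)\big).\tag{4.2}$$
The depth and dimension are fixed, so quadrature evaluates them to within 1 in polynomial time.

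A template and a fitting plan define the following policy. The coordinator keeps a discrepancy $\xi$, initially zero. Each loan holds an independent ticket, uniform on $[0,1)$.

- **Steering.** At node $v$, the coordinator announces a child $w$ that attains the minimum in (4.2). The loans follow the plan along that edge, after which $\xi$ is increased by $W^w-z^w$.
- **Correction.** At mark $l$, if $t_l>0$, the coordinator computes $u_l=y_l-\bar y_l$ and $\theta_l=\min\{|u_l|/R,1/m\}$. Loans with tickets in $[\frac{l-1}m,\frac{l-1}m+\theta_l)$ switch permanently to the side branch whose label is the sign of $u_l$.

The coordinator replaces each diverted loan by a simulated copy on the main path and uses the copies in all later calculations. The policy has at most $k+m$ reviews. The list $\mathcal L$ consists of these policies, one for each template on which Lemma 4.1 succeeds.

Call a template *valid* for a benchmark if its main leaves satisfy
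$$f(x^\omega)\le\phi^\omega,\qquad G(x^\omega)+f^-(x^\omega)\le2rR,$$
and the side leaf with label $\pm$ at mark $l$ satisfies $G(x^\omega\pm Re_l)\le2rR$.

**Theorem 4.2.** *For a valid template and a fitting plan, the outcome $X'$ of the policy satisfies $\mathbf Ef(X')\le J_{\rm root}(0)+o(\sqrt N)$.*

The proof needs moment bounds that do not grow with the horizon. Say that a random run on a fixed schedule is *causal* if its steps are generated in an order consistent with the tree, with each transition freshly drawn from the chosen $p$. The actions may depend on everything generated earlier.

**Lemma 4.3.** *Let $e$ be a unit vector. In a causal run, let $F_i$ be $1+e\cdot X_i^\omega$, or the contribution of loan $i$ to $D^\omega_{lj}$, or its contribution to $e^{\mathsf T}Q^ve$. Put $B=4$ in the first two cases and $B=5\kappa^2$ in the third. Then $\mathbf EF_i\le B$, and for all integers $q\ge1$,*
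$$\mathbf EF_i^q\le q!\,B^{q-1}\,\mathbf EF_i.$$

*Proof.* In each case $F_i$ is a sum of nonnegative adapted increments; in the first case there is only one. Given the history through any step, the increment at that step and all later ones have expected sum at most $B$. This follows from Lemma 2.4(ii), together with the Cauchy–Schwarz inequality and $\sum|\beta_{lj}|\le\kappa$ in the third case. Steps on other branches act only as extra randomization.

Now bound $F_i^q$ by $q!$ times the sum of the products of $q$ increments taken in nondecreasing order of time. Conditioning successively from the last factor gives the claim. □

*Proof of Theorem 4.2.* Sample the whole run of the plan in advance, independently of the tickets, and let the policy reveal the parts that it uses.

*Steering.* Let $Z_i$ be independent centered vectors with total covariance $\Sigma'$, and let $J$ be 1-Lipschitz. For every $b>0$,
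$$\Big|\mathbf EJ\Big(\sum_iZ_i\Big)-\mathbf EJ(\mathcal N(\Sigma))\Big|\le C\Big(b+\frac{|\Sigma'-\Sigma|}b+\frac{\sum_i\mathbf E|Z_i|^3}{b^2}\Big).\tag{4.3}$$
This is Lindeberg's argument. Smoothing $J$ by $\mathcal N(b^2I)$ changes it by at most $Cb$ and bounds its second and third derivatives by $C/b$ and $C/b^2$. One then replaces the summands by Gaussians one at a time and interpolates between the two covariances.

Apply (4.3) to the loans' contributions to $W^w$, conditionally on the history at the parent of $w$. Lemma 4.3 and the Burkholder–Rosenthal inequality give $\mathbf E|Z_i|^3\le C\kappa^3$. Each entry of $Q^w$ has variance $O(\kappa^4N)$, so (4.1) gives $\mathbf E|\Sigma'-\Sigma^w|=O(N^{0.6})$.

With $b=N^{1/3}$, the expected error is $o(\sqrt N)$, even when summed over all edges. Telescoping (4.2) along the chosen path, the final leaf $\omega$ and discrepancy $\xi$ satisfy
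$$\mathbf E[\phi^\omega+|\xi|]\le J_{\rm root}(0)+o(\sqrt N).\tag{4.4}$$

*Correction.* Write $\|\cdot\|_2$ for the $L^2$ norm, and let $\delta$ be the largest value of $|X^{\omega'}-x^{\omega'}|$ over all leaves $\omega'$. The tree has bounded size, so independence, Lemma 4.3, and (4.1) give
$$\|\delta\|_2=O(N^{1/2+\eta}),\qquad\big\|\max|D^{\omega'}_{lj}-d^{\omega'}_{lj}|\big\|_2=O(N^{0.46}).$$
Since $\mathbf E|W^v|^2=\mathbf E\operatorname{tr}Q^v$, we also have $\|\xi\|_2=O(N^{1/2+\eta})$.

Set $u_l=\theta_l=0$ when $t_l=0$. Subtracting the recorded version of (3.1) from the actual one gives
$$X^\omega-x^\omega=\sum_lu_le_l+\xi+\rho,\qquad\|\rho\|_2=O(N^{0.47}).\tag{4.5}$$
The $e_l$ are orthonormal, so $\|u_l\|_2=O(N^{1/2+\eta})$. Hence $\theta=\sum_l\theta_l$ satisfies $\|\theta\|_2=O(N^{1/2+\eta}/R)$.

Let $\omega_l$ be the side leaf used at mark $l$, and let $\varsigma_l$ be its sign. Given the run, $X'$ has mean
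$$\bar X=X^\omega+\sum_l\theta_l(X^{\omega_l}-X^\omega)$$
and total variance at most $4\theta N$. Thus $\mathbf E|X'-\bar X|=o(\sqrt N)$. Since $|u_l-\varsigma_l\theta_lR|\le mu_l^2/R$, equation (4.5) gives
$$\bar X=(1-\theta)x^\omega+\sum_l\theta_l\big(x^{\omega_l}+\varsigma_lRe_l\big)+\xi+\rho',$$
where $|\rho'|\le|\rho|+2\theta\delta+\frac mR\sum_lu_l^2$ has mean $O(N^{0.47})$.

Validity, the convexity of $G$, and (3.3) now imply
$$f(\bar X)\le\phi^\omega+4\theta rR+|\xi|+|\rho'|.$$
Finally, $\mathbf E\,\theta rR=O(N^{1/2-\eta})$, and (4.4) completes the proof. □

## 5 Portfolios with Unrestricted Feedback

In this section, we show that some template is almost as good as any benchmark policy. We find it by sampling a small tree of trajectories of that policy. The sampling is used only in the proof.

**Theorem 5.1.** *Every benchmark has a valid template, and a plan that satisfies (4.1) with half the tolerances, such that*
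$$J_{\rm root}(0)\le\mathbf Ef(X^\pi)+C\gamma^{1/12}\sqrt N+o(\sqrt N).$$

Use the marking of Theorem 3.3 and grow a random schedule and run as follows. From each node, draw $n$ conditionally independent continuations of $\pi$. If the node has depth less than $k-1$, stop each continuation when $\operatorname{tr}Q$ has grown by at least $\gamma N$, or at time $H$. From depth $k-1$, continue to time $H$.

Place the marks where they occur; a mark at the time of a node precedes the branching. On the side branch $\pm$ at mark $l$, follow an independent continuation whose mean minimizes $G(x\pm Re_l)$ over $K_{t_l}$. Each fixed main path then has the law of a trajectory of $\pi$.

Obtain the records by rounding the quantities of this run. Add $mI$ to each rounded $Q^v$ to keep it positive semidefinite, and put $\phi^\omega=\lceil f(x^\omega)\rceil$.

Two difficulties remain. First, the coordinator must choose an edge before seeing its noise, whereas $\pi$ reacts to the noise within the edge. Second, the sampled loans are dependent. The next two lemmas deal with these in turn.

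**Lemma 5.2.** *There is a random variable $\mathcal E\ge0$ with $\mathbf E\mathcal E\le C\gamma^{1/12}\sqrt N+O(1)$ such that*
$$J_{\rm root}(0)\le n^{-k}\sum_{\omega\text{ main}}f(X^\omega)+\mathcal E.$$

*Proof.* Rounding changes each $J_v$ by $O(1)$, so we use the unrounded values in (4.2). Let $\sigma=\gamma^{1/12}\sqrt N$. Holding the sampled tree fixed, define $\bar J_v=\mathbf EJ_v(\mathcal N(\sigma^2I))$. Then $J_{\rm root}(0)\le\bar J_{\rm root}+\sqrt m\,\sigma$.

Let $v$ have depth less than $k-1$. Its children satisfy $\operatorname{tr}Q^w\le2\gamma N\le\sigma^2/2$. Substituting $\xi=W^w+\mathcal N(\sigma^2I-Q^w)$ in (4.2) shows that, for every child $w$,
$$\mathbf EJ_v\big(W^w+\mathcal N(\sigma^2I-Q^w)\big)\le\bar J_w.\tag{5.1}$$

Let $F$ be $J_v$ smoothed by $\mathcal N((\sigma^2-2\gamma N)I)$. Its first three derivatives are bounded by $1$, $C/\sigma$, and $C/\sigma^2$. The left side of (5.1) equals $\mathbf EF(W^w+\mathcal N(2\gamma NI-Q^w))$, while $\bar J_v=\mathbf EF(\mathcal N(2\gamma NI))$. Expanding both to second order at zero and averaging over $w$ gives $\bar J_v\le\operatorname{avg}_w\bar J_w+\mathcal E_v$, where
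$$\mathcal E_v=\big|\operatorname{avg}W^w\big|+\frac C\sigma\big|\operatorname{avg}\big(W^w(W^w)^{\mathsf T}-Q^w\big)\big|+\frac C{\sigma^2}\Big(\operatorname{avg}|W^w|^3+(\gamma N)^{3/2}\Big).$$

Given the history at $v$, the children are independent and identically distributed. By optional stopping, the terms in the first two averages have mean zero. The Burkholder–Rosenthal inequality gives $\mathbf E|W^w|^4\le C(\gamma N)^2$. Therefore
$$\mathbf E\mathcal E_v\le C\Big(\sqrt{\frac{\gamma N}n}+\frac{\gamma N}{\sigma\sqrt n}+\frac{(\gamma N)^{3/2}}{\sigma^2}\Big)\le C\gamma^{4/3}\sqrt N.$$
Over $k-1$ levels, these errors add up to at most $C\gamma^{1/12}\sqrt N$.

At depth $k-1$, we use the simpler bound
$$\bar J_v\le\operatorname{avg}_w\Big(f(X^w)+\sqrt m\,\sigma+|W^w|+\sqrt{\operatorname{tr}Q^w}\Big).$$
The last edge of a path is nonempty only if $\operatorname{tr}Q_H\ge\gamma^{-1/4}N$ on that path. By Theorem 3.3(b), this has probability at most $2m\gamma^{1/4}$. By the Cauchy–Schwarz inequality, the last two terms have mean at most $C\gamma^{1/8}\sqrt N$. Combining the levels proves the lemma. □

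**Lemma 5.3.** *Consider a causal run on a fixed schedule and an event $E$ of probability at least $e^{-\Gamma}$. There is a plan with the following property. For every sum $F=\sum_iF_i$ of the kind in Lemma 4.3, its mean $\mu$ under the plan and its conditional mean $\nu=\mathbf E[F\mid E]$ satisfy*
$$|\mu-\nu|\le C\big(\sqrt{B\Gamma\nu}+B\Gamma\big).$$

*Proof.* Let $P$ be the law of the run and $\tilde P=P(\cdot\mid E)$, so that $\mathrm{KL}(\tilde P\|P)\le\Gamma$. Let $\tilde P_i$ be the marginal of $\tilde P$ on all steps of loan $i$. Define a causal law $P_i$ for this loan by drawing each action from its $\tilde P_i$-conditional law given the loan's own past, and each transition from the chosen $p$.

By the chain rule and the convexity of relative entropy,
$$\mathrm{KL}(\tilde P_i\|P_i)=\sum\mathbf E_{\tilde P}\,\mathrm{KL}\big(\tilde P(s'\mid\text{own past})\,\|\,p\big)\le\sum\mathbf E_{\tilde P}\,\mathrm{KL}\big(\tilde P(s'\mid\text{whole past})\,\|\,p\big),$$
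where the sums run over the transition steps of loan $i$. Summing over $i$ and using the chain rule again gives $\sum_i\mathrm{KL}(\tilde P_i\|P_i)\le\Gamma$.

Let the plan use, at each decision step, the $P_i$-conditional law of the action given the current state. By induction along the tree, it reproduces the law of each state-action pair under $P_i$. The mean of $F_i$ depends only on these laws, so $\mu=\sum_i\mathbf E_{P_i}F_i$.

For $|a|\le1/(2B)$, Lemma 4.3 gives $\log\mathbf E_{P_i}e^{aF_i}\le(a+2Ba^2)\mathbf E_{P_i}F_i$. The Gibbs variational inequality states that
$$a\,\mathbf E_{\tilde P_i}F_i\le\mathrm{KL}(\tilde P_i\|P_i)+\log\mathbf E_{P_i}e^{aF_i}.$$
Summing over $i$ yields $a(\nu-\mu)\le\Gamma+2Ba^2\mu$. The choice $a=-1/(4B)$ gives $\mu\le2\nu+8B\Gamma$. Optimizing over $a$ of either sign then proves the bound. □

*Proof of Theorem 5.1.* With probability $1-o(1)$, the sampled records form a valid template. To see this, note that there are only $O(1)$ conditions to check:

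- The bounds on $d$, $z$, and $\Sigma$ follow from Markov's inequality and Theorem 3.3(a, b).
- The conditions at main leaves follow from (3.2), because $rR\ge N^{0.865}$.
- At a side leaf, Theorem 3.3(c) and Lemma 2.4(i) bound $G(X^\omega\pm Re_l)$ by $rR$ plus a nonnegative variable of mean $O(\sqrt N)$.
- Rounding disturbs (3.1) by $O(\kappa)$.

Let $Z=(NT)^{O(1)}$ be the number of templates. Call the sample *good* if it yields a valid template that the procedure produces with probability at least $1/(NZ)$. The rarer templates have total probability at most $1/N$, so the sample is good with probability $1-o(1)$.

Let $\Psi$ be the right side in Lemma 5.2. By (3.2), $\|\Psi^-\|_2=O(\sqrt N)$ and $|\mathbf E\Psi|=O(\sqrt N)$. Hence
$$\mathbf E[\Psi\mid\text{good}]\le\frac{\mathbf E\Psi+\|\Psi^-\|_2\sqrt{\mathbf P[\text{not good}]}}{\mathbf P[\text{good}]}=\mathbf E\Psi+o(\sqrt N).$$
Some good sample therefore gives a template with the stated bound on $J_{\rm root}(0)$. Fix that template.

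It remains to find a plan. Generate a causal run on the template's fixed schedule, using $\pi$ on the main edges and the same rule as before on the side branches. Let $E$ be the event that the stopping times, marks, and rounded records of this run are those of the template. Then $\mathbf P[E]$ equals the probability that the sampling procedure produces the template. Lemma 5.3 thus applies with $\Gamma=\log(NZ)=O(N^\eta)$.

On $E$, every quantity is within $O(1)$ of its record. The three kinds of sums have $\nu=O(N)$, $O(N^{0.9})$, and $O(N^{1+\eta})$. Using polarization for the entries of $Q^v$, the errors in (4.1) are
$$O(N^{1/2+\eta/2}),\qquad O(N^{0.45+\eta/2}),\qquad O(\kappa N^{1/2+\eta}).$$
Each is less than half its tolerance for large $N$. □

*Proof of Theorem 2.2.* Choose $\gamma$ so that $C\gamma^{1/12}=\epsilon/2$ in Theorem 5.1, with $C$ enlarged if necessary. Then $k+m=O_m(\epsilon^{-15})$. Section 4 gives the running time and part 1.

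Fix $\pi$, and let $\mathcal G$ be the class of functions in part 2 or part 3. By Lemmas 3.2 and 4.1 and Theorems 4.2 and 5.1, for each $f\in\mathcal G$ some member of $\mathcal L$ satisfies (2.1), once $N\ge N_0$. Thus the set of vectors
$$\big(\mathbf Ef(X^{\pi'})-\mathbf Ef(X^\pi)\big)_{\pi'\in\mathcal L},\qquad f\in\mathcal G,$$
does not meet $(\epsilon\sqrt N,\infty)^{\mathcal L}$. This set is convex because $\mathcal G$ is. A separating hyperplane has a nonnegative normal, and normalizing it gives the required mixture. □

## 6 Portfolios That Are Hard to Approximate

In this section, we show that neither $\epsilon$ nor $m$ can be made part of the input unless P = NP. Both reductions use finite action sets.

**Theorem 6.1.** *Consider the problem of approximating $\inf_\pi\mathbf E|X^\pi|$ to within $\epsilon\sqrt N$.*

*(a) It is NP-hard for $m=1$ when $1/\epsilon$ is given in unary.*

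*(b) It is NP-hard for some constant $\epsilon>0$ when $m$ is part of the input.*

*Proof.* (a) Take a 3-CNF formula with $\ell$ clauses. There is one loan for each variable and one *source* loan. Each variable loan first chooses a truth value. The source then draws a clause $I$ uniformly. There follow $2\ell$ time slots, and within each slot the source moves first.

The source contributes $-20$, a fair sign $a_1$ in slot $I$, and $3a_2$ in slot $2\ell+1-I$, where $a_2$ is another fair sign. A variable loan may activate once, in the slot $j$ of a clause that its value satisfies. It then contributes $20+b_1$ in slot $j$ and $3b_2$ in slot $2\ell+1-j$, choosing each sign in that slot. All contributions are divided by 24.

The total is zero exactly when one loan activates and $b_1=-a_1$, $b_2=-a_2$. Otherwise $|X|\ge1/24$. If the formula is satisfiable, a policy can ensure $X=0$.

If it is not, then with probability at least $1/\ell$ the chosen values falsify clause $I$. The first loan to activate must then use some $j\ne I$. If $j<I$, it chooses $b_1$ before $a_1$ is drawn. If $j>I$, it chooses $b_2$ before $a_2$ is drawn. It succeeds with probability at most $1/2$, so $\mathbf E|X|\ge1/(48\ell)$. Any $\epsilon<1/(96\ell\sqrt N)$ separates the two cases.

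(b) We follow the discrepancy reduction of [16], which uses this form of a theorem of Guruswami [17]. There are constants $b,c>0$ for which the following is NP-hard. Given $\ell$ four-element sets on $N$ points, with each point in between 1 and $b$ sets, decide whether some signing of the points balances every set, or every signing leaves at least $c\ell$ sets unbalanced.

Let loan $i$ choose as its outcome $\pm1/\sqrt b$ times the incidence vector of point $i$. Since $\ell\ge N/4$, the optimum is either zero or at least $\sqrt{cN/b}$. □

## 7 Application to Risk-Averse Loan Servicing

In this section, we apply Theorem 2.2 to the trade-off between servicing cost and violation risk.

We now write $X_{(j)}$ for the $j$th coordinate of $X$. Let $X_{(1)}$ be the servicing cost and let $X_{(2)},\dots,X_{(m)}$ count the loans in the regulated delinquency classes, scaled to satisfy Assumption 1. The box constraints and weighted $L_1$ modulation costs of [1] give polytopes $\mathcal A(s)$ if the cost coordinate may lie anywhere between the true cost and a fixed upper bound. This relaxation is harmless, since a policy can record the excess without paying it.

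For $\delta\in(0,1)$, recall from [18] that
$$\mathrm{CVaR}_\delta(Y)=\min_b\{b+\mathbf E(Y-b)^+/\delta\}.$$
The bound $\mathrm{CVaR}_\delta(Y)\le q$ implies $\mathbf P[Y>q]\le\delta$. Define, over all adaptive policies,
$$\mathrm{OPT}=\inf_\pi\big\{\mathbf EX^\pi_{(1)}:\ \mathrm{CVaR}_{\delta_j}(X^\pi_{(j)})\le q_j\text{ for }j=2,\dots,m\big\}.\tag{7.1}$$

**Theorem 7.1.** *Fix $m$, $\epsilon$, the levels $\delta_j$, and $\alpha>0$. Suppose that some policy satisfies $\mathbf EX_{(j)}\le q_j-\alpha N$ for all $j\ge2$. For sufficiently large $N\ge(\log T)^{200m}$, a randomized polynomial-time algorithm finds, with probability at least $0.99$, a policy with $O(1)$ reviews that satisfies every constraint in (7.1) exactly and has expected cost at most $\mathrm{OPT}+\epsilon\sqrt N$.*

*Proof.* The linear program of [1] finds an independent policy $\pi^\circ$ with the assumed margin. For large $N$ it is feasible in (7.1). Build $\mathcal L$ with a smaller accuracy $\epsilon'$, and put $\delta=\min_j\delta_j$ and $\zeta=3\epsilon'\sqrt N/\delta$.

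Enumerate integer thresholds $b_j\in[-N,N]$. For each listed policy, estimate $\mathbf EX_{(1)}$ and all the values $\mathbf E(X_{(j)}-b_j)^+$ to within 1 by simulation. For each vector of thresholds, minimize the estimated cost over mixtures subject to the estimated constraints
$$b_j+\mathbf E(X_{(j)}-b_j)^+/\delta_j\le q_j+2\zeta/3.$$
These are linear programs. By part 2 of Theorem 2.2, the best of their solutions has cost at most $\mathrm{OPT}+\zeta$ and CVaR values at most $q_j+\zeta$. Call its outcome $X$.

Now assign each loan to $\pi^\circ$ independently with probability $\theta=2\zeta/(\alpha N)$, and let the coordinator simulate a copy in its place. The new outcome is $(1-\theta)X+\theta\,\mathbf EX^{\pi^\circ}+Y$, where $\mathbf E|Y|^2\le4\theta N$. Since CVaR is subadditive and positively homogeneous, its $j$th value is at most
$$(1-\theta)(q_j+\zeta)+\theta(q_j-\alpha N)+2\sqrt{\theta N}/\delta\le q_j-\zeta+O(N^{1/4})\le q_j.$$
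The cost is at most $\mathrm{OPT}+\zeta(1+4/\alpha)$. A small enough $\epsilon'$ gives the result. □

If (7.1) is feasible but has no such margin, the same linear programs still give the cost bound, with each $q_j$ relaxed by $\epsilon\sqrt N$.

Violation probabilities can also be constrained directly. Suppose that $\pi$ violates some limit with probability at most $\delta$ and that $X^\pi$ has total variance at most $N/\epsilon^2$. Apply part 3 of Theorem 2.2, with accuracy $\epsilon^2$, to the cost and to
$$f(x)=\min\Big\{\epsilon\sqrt N,\ \max_{j\ge2}(x_j-q_j)^+\Big\}.$$
The resulting mixture costs at most $\epsilon^2\sqrt N$ more than $\pi$. It exceeds a limit by more than $\epsilon\sqrt N$ with probability at most $\delta+\epsilon$. The variance condition excludes policies such as abandoning the whole portfolio with probability $\delta$, and we make no claim about chance-constrained optima of that kind.

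## 8 Conclusion

We showed that the risk-averse extension proposed in [1] has a polynomial-time approximation scheme at the scale of the portfolio's fluctuations. Separate management of the loans is no longer optimal under risk aversion, but a bounded number of reviews recovers all but $\epsilon\sqrt N$ of the loss. One list of policies serves all convex Lipschitz objectives, and tail-risk constraints can be met exactly when the expected-value constraints have a margin.

The result is a statement about structure and complexity. The exponent of the running time and the threshold $N_0$ grow very quickly with $1/\epsilon$, so the enumeration is not practical as it stands. It remains open whether the exponent can be made independent of $\epsilon$, and how many reviews are really necessary.

## References

[1] J. Marecki, M. Petrik, and D. Subramanian. Solution methods for constrained Markov decision process with continuous probability modulation. *UAI*, 2013.

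[2] D. B. Brown and J. E. Smith. Index policies and performance bounds for dynamic selection problems. *Management Science*, 2020.

[3] X. Zhang and P. I. Frazier. Restless bandits with many arms: beating the central limit theorem. arXiv:2107.11911.

[4] Y. Hong, X. Zhang, Q. Xie, Y. Chen, and W. Wang. Achieving an $O(1/N)$ optimality gap in average-reward weakly-coupled MDPs. arXiv:2609.38132.

[5] C. Yan, W. Wang, and L. Ying. Achieving $\tilde O(1/N)$ optimality gap in restless bandits through Gaussian approximation. arXiv:2410.15003.

[6] A. Séguret, C. Alasseur, J. F. Bonnans, A. De Paola, N. Oudjane, and V. Trovato. Decomposition of convex high dimensional aggregative stochastic control problems. arXiv:2008.09827.

[7] J. Jackson and D. Lacker. Approximately optimal distributed stochastic controls beyond the mean field setting. arXiv:2301.02901.

[8] F. de Nijs, E. Walraven, M. de Weerdt, and M. Spaan. Bounding the probability of resource constraint violations in multi-agent MDPs. *AAAI*, 2017.

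[9] J. McMahan. Polynomial-time approximability of constrained reinforcement learning. *ICML*, 2025.

[10] J. Li and W. Yuan. Stochastic combinatorial optimization via Poisson approximation. arXiv:1211.1149.

[11] H. Fu, J. Li, and P. Xu. A PTAS for a class of stochastic dynamic programs. arXiv:1805.07742.

[12] M. Kearns, Y. Mansour, and A. Y. Ng. A sparse sampling algorithm for near-optimal planning in large Markov decision processes. *Machine Learning*, 2002.

[13] I. Csiszár. Sanov property, generalized I-projection and a conditional limit theorem. *Annals of Probability*, 1984.

[14] Y. P. Liu, A. Sah, and M. Sawhney. A Gaussian fixed point random walk. *ITCS*, 2022.

[15] D. L. Burkholder. Distribution function inequalities for martingales. *Annals of Probability*, 1973.

[16] M. Charikar, A. Newman, and A. Nikolov. Tight hardness results for minimizing discrepancy. *SODA*, 2011.

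[17] V. Guruswami. Inapproximability results for set splitting and satisfiability problems with no mixed clauses. *Algorithmica*, 2004.

[18] R. T. Rockafellar and S. Uryasev. Optimization of conditional value-at-risk. *Journal of Risk*, 2000.
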